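# The Limits of Pooling Similar Sources in Tiered RL

Claude

*Autonomous unpublished manuscript*

## Abstract

In Tiered Reinforcement Learning, a high-tier (target) task is learned in parallel with $W$ low-tier (source) tasks. Huang and He showed that one source close to the target suffices for constant target regret, while the regret stays near-optimal if no source is close. They asked whether several close sources can be combined to learn faster. We determine how much can be gained. Consider bandits with $A$ arms and gaps at least a known $\Delta$, where a fraction $\delta<1$ of the sources is not close. The optimal regret of a robust algorithm is
$$\tilde\Theta\Big(\Big(\delta+\frac1{\sqrt W}\Big)\frac A\Delta\Big),$$
whenever this exceeds $A+1/\Delta$ by a polylogarithmic factor. A polynomial speed-up is therefore possible, but it disappears when 1% of the sources are dissimilar. The obstruction is robustness itself: such sources reveal the best arm quickly, but cannot quickly certify it. For MDPs of horizon two, we construct an example with no polynomial speed-up even though every source is close at every state the target can reach.

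## 1 Introduction

Tiered RL [2] models applications in which exploration is more costly in one task than in others that run alongside it. Huang and He [1] extended the framework to tasks of unknown similarity, assuming that the optimal values of the sources approximately dominate that of the target. For bandits, let $\Gamma$ be the sum of the inverse gaps of the target. Their algorithm is *robust*, with regret $O(\Gamma\log(WK))$ over $K$ iterations. If some source is *close*, meaning that it has the same optimal arm and nearly the same optimal value, the regret is $O(\Gamma\log(AW/\Delta_{\min}))$ for all $K$ [1, Thm. 5.1].

This guarantee removes the dependence on $K$, but it retains the factor $\Gamma$ that the target would pay alone. It is also the same whether one source or every source is close. Using several close sources to accelerate learning is left open in [1, Appx. A.4]. This leads to our question: **how far can the constant regret be reduced when many sources are close, if the algorithm must remain robust?**

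**Our first contribution** is a lower bound (Sec. 3). Suppose a fraction $\delta$ of the sources may be dissimilar. Then every robust algorithm pays $\Omega(\Gamma)$, for all $\Gamma$ up to about $\delta A/\Delta$. In this range the bound of [1] is optimal up to one logarithm, target by target. The result holds even if the sources sacrifice all of their own reward. Its main ingredient is a low-degree approximation lemma for adaptive bandit algorithms.

**Our second contribution** is a matching algorithm (Sec. 4). It is robust, keeps every source near-optimal, and does not know $\delta$. Its regret is the smaller of $\tilde O(\Gamma)$ and $\tilde O((1+\delta A+A/\sqrt W)/\Delta)$. For example, with $W=A$ sources of which $\sqrt A$ are dissimilar, the worst-case regret falls from $\tilde O(A/\Delta)$ to $\tilde O(\sqrt A/\Delta)$.

**Our third contribution** separates bandits from RL (Sec. 5). In an MDP, the reason why an action is optimal in a source can lie in states where that source differs from the target. We use this to force regret $\tilde\Omega(A/\Delta)$ for every algorithm, with two steps and polylogarithmically many states, although all sources are close wherever the target can go.

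### 1.1 Closely Related Work

Constant regret from another learner's exploration is studied in [2, 3, 4]. Constant regret from knowledge of the optimal value and the gap is studied in [5]. Multi-task and transfer bandits such as [6, 7] exploit bounds on the discrepancy between the tasks. Closeness in [1] is different, since it requires no agreement on sub-optimal arms. We know of no published bound for the model of [1] that depends on the number of close sources.

The nearest results concern collaboration with a fraction $\alpha$ of adversarial agents. Mitra et al. [8] obtain gap-free regret with a factor $\alpha+1/\sqrt M$ for $M$ agents, which has the same form as ours. Kwon et al. [9] show that, with enough agents, $O(\alpha/\epsilon^2)$ samples per agent identify an $\epsilon$-optimal arm. Their lower bound grows with $A$ only when there are also many contexts. In both papers the honest agents face the very problem to be solved. Here the learner must also be safe when no source is close. This makes the cost of dissimilar sources linear in $A$ with a single context, even though every source is an ordinary stochastic bandit.

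Our lower bounds use moment-matching priors [11], which have also been applied to estimating the minimum of many means from non-adaptive data [10]. Interpolation at square nodes is taken from dual polynomials for OR [12], and our level-by-level recursion is inspired by Beigel [13]. The algorithm uses arm elimination [14] and a budget in the spirit of conservative bandits [16]. Its recommendation step follows the robust averaging scheme of [9], with Huber's estimator [15].

## 2 Preliminary and Problem Formulation

**Tiered MAB with Multiple Sources.** A target $M_{\rm Hi}$ and sources $M_1,\dots,M_W$ share $A\ge2$ arms, with rewards in $[0,1]$. At each iteration the learner pulls one arm in every task, using all past observations and its own randomness. Write $\mu_{\rm Hi}(i)$ and $\mu_w(i)$ for the means, $v$ and $v_w$ for the optimal means, and $\Delta_{\rm Hi}(i)$ and $\Delta_w(i)$ for the gaps. Let $i^*$ be the optimal arm of the target, and let $\Delta_{\min}$ be the smallest positive gap in any task. Define
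$$\Gamma=\sum_{i\ne i^*}\frac1{\Delta_{\rm Hi}(i)},$$
and define $\Gamma_w$ likewise.

**Performance Measure.** $\mathrm{Regret}_K(M)$ is the expected sum of the gaps of the arms pulled in task $M$ during the first $K$ iterations.

**Frequently Used Notations.** We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$. With $\Delta$ as below, put $\Lambda=\log(2AW/\Delta)$. Tildes on $O,\Omega,\Theta$ hide powers of $\Lambda$.

### 2.1 Assumptions and the Robustness Requirement

The learner is given $\Delta\in(0,1]$, which is the quantity $\tilde\Delta_{\min}$ of [1]. The first definition collects the assumptions and the notion of closeness used there.

**Definition 2.1.** An instance is *admissible* if every task has a unique optimal arm, $\Delta_{\min}\ge\Delta$, and Optimal Value Dominance holds: $v_w\ge v-\Delta_{\min}/2$ for all $w$. Source $w$ is *close* if its optimal arm is $i^*$ and $v_w\le v+\Delta/4$. Otherwise it is *dissimilar*.

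For $0\le d<W$, let $\mathfrak M(d)$ be the set of admissible instances with at most $d$ dissimilar sources, and put
$$\delta=\frac dW,\qquad \rho=\delta+\frac1{\sqrt W}.$$

**Definition 2.2.** For $C\ge1$, an algorithm is *$C$-robust* if, on every admissible instance and for every $K$,
$$\mathrm{Regret}_K(M_{\rm Hi})\le C\,\Gamma\log(2AWK/\Delta).$$

This requirement is slightly weaker than the robustness guarantee stated in [1, Thm. 5.1].

## 3 Lower Bound Results: The Cost of Dissimilar Sources

The results of this section place no restriction on source regret, and they allow the learner to know $d$. Proofs are in Appx. A and B.

**Theorem 3.1 (Cost of Certification).** There is an absolute constant $c>0$ such that the following holds. Let $1\le d<W$. Let $M_{\rm Hi}$ be any Bernoulli bandit with one arm of mean $1/2$ and all other gaps in $[\Delta,1/4]$, such that
$$\Gamma+\frac1\Delta\le\frac{c\,\delta A}{C\Lambda^6\Delta}.\tag{1}$$
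For every $C$-robust algorithm, there is an instance in $\mathfrak M(d)$ with target $M_{\rm Hi}$ on which
$$\mathrm{Regret}_K(M_{\rm Hi})\ge\Gamma/600\qquad\text{for all }K\ge A/\Delta^2.$$

The other term of the optimal rate comes from a standard argument that hides one good arm.

**Proposition 3.2 (Cost of Search).** If $\Delta\sqrt W\le1/8$, every algorithm has regret at least $A/(512\Delta\sqrt W)$ on some instance in $\mathfrak M(0)$, for all $K\ge A/\Delta^2$.

**Why a Few Dissimilar Sources Matter.** Suppose the target and most sources appear to agree on an arm of value $v$. A robust learner must still exclude the possibility that every task hides a better arm, in a different place in each task. If each source inspects a fraction $q$ of its arms, this possibility produces about $qW$ alarms. The dissimilar sources can produce $\delta W$ alarms on their own. Counting alarms therefore requires $q\gtrsim\delta$, which takes about $\delta A/\Delta^2$ iterations. Under (1), waiting that long would violate robustness, so the target must inspect its own arms.

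The difficulty is to show that no adaptive test does much better than counting alarms, while keeping every source admissible. The next proposition does this. Its error is exponentially small in $n$, so it can be applied to all $W$ sources at logarithmic cost.

**Proposition 3.3 (Indistinguishable Priors).** Let $n\ge1$ be an integer, $0<\kappa\le1/8$, $0<g\le1/(4n)$, and $\kappa A\ge64n^3$. Say that a Bernoulli bandit has *height* $l\in\{0,\dots,n\}$ if it has a unique optimal arm, of mean $1/2+lg$, and all other gaps are at least $g$. There are finitely supported distributions $\pi_0,\pi_1$ on such bandits with the following properties.

(a) With probability at least $1-\kappa$, a draw from $\pi_0$ is the *base bandit* $(\frac12,\frac12-g,\dots,\frac12-g)$. The mean height under $\pi_0$ is at most $1/4$. Every draw from $\pi_1$ has height at least $1$.

(b) Suppose a randomized procedure makes at most $\kappa A/(10^4n^5g^2)$ adaptive pulls and outputs a bit. Its probabilities of outputting $1$ under $\pi_0$ and $\pi_1$ differ by at most $8\cdot2^{-n}$.

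## 4 Robust Tiered MAB with Pooled Source Tasks

Put $L_k=10\log(2AWk)$. We first describe a subroutine used in all tasks.

**Elimination Step.** At iteration $k$, an arm with count $N(i)$ and empirical mean $\hat\mu(i)$ has radius $r(i)=\sqrt{L_k/N(i)}$, which is infinite if $N(i)=0$. The arm is *active* if
$$\hat\mu(i)+r(i)\ge\max_j\{\hat\mu(j)-r(j)\}.$$
An elimination step pulls an active arm $a$ of smallest count. Its *width* is $\min\{1,4r(a)\}$ if at least two arms are active, and $0$ otherwise. The target computes these statistics from all its pulls. A source computes them from its elimination steps only.

**Algorithm 1: Robust Tiered MAB with Pooling.**

*Sources.* On odd iterations, each source takes an elimination step. For $T=2,4,8,\dots$, epoch $T$ consists of iterations $T,\dots,2T-1$. The *scales* are $A$ and the powers of two $1,2,4,\dots$ below $A$. In epoch $T$, for each scale $s$, put
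$$L=L_T,\qquad n_s=\Big\lfloor\frac T{2Ls}\Big\rfloor,\qquad\gamma_s=\sqrt{L/n_s},\qquad q_s=\frac{sW}A.$$
A scale is *used* if $n_s\ge1$.

1. **Probe.** For each used scale $s$, each source independently draws a uniform set of $s$ arms and schedules $n_s$ pulls of each on even iterations. There are at most $L$ scales, so the schedule fits. If a scheduled arm was inactive at the preceding iteration, the source repeats its previous pull and records $0$. Otherwise it pulls the arm and records the reward. Unscheduled even iterations also repeat the previous pull. Let $Y_{w,s}(i)$ be the average record.

2. **Ceiling.** Let $Z_{w,s}=\max_iY_{w,s}(i)+\gamma_s$, with the maximum over probed arms. For a used scale $s<A$ with $q_s\ge8L$, let $U_s$ be the $\lceil q_s/2\rceil$-th largest of the $Z_{w,s}$. If scale $A$ is used, let $U_A=\min_wZ_{w,A}$. Let $U$ be the minimum of $1$ and these values.

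3. **Recommendation.** Take the smallest scale $s$ with $q_s\ge100L$. If none exists, or it is unused, put $\hat\imath=1$. Otherwise let $\psi$ clip its argument to $[-2\gamma_s,2\gamma_s]$. Let $\theta_i$ be any root of $\theta\mapsto\sum_w\psi(Y_{w,s}(i)-\theta)$, summing over the sources that probe $i$ at this scale. Put $\hat\imath=\arg\max_i\theta_i$.

*Target.* Keep a balance, initially $0$. At iteration $k$, use $(U,\hat\imath)$ from the last completed epoch, or $(1,1)$ if there is none. Put $x_k(i)=2(U-\hat\mu(i)+r(i))$ and apply the first applicable rule.

1. **Certified.** If some arm has $x_k(i)<\Delta$, pull it.
2. **Follow.** If the balance is at least $\min\{1,x_k(\hat\imath)\}$, pull $\hat\imath$ and subtract this *charge* from the balance.
3. **Explore.** Take an elimination step and add its width to the balance.

**Key Insights: Separating Search from Certification.** The ceiling $U$ is an upper bound on $\min_wv_w$ however many sources are dissimilar. By dominance, $x_k(i)$ then bounds the gap of any sub-optimal arm $i$. The balance lets the target follow a recommendation before it is certified, while risking no more than its own exploration is already allowed to cost. When the recommendation is correct, the total charge is small, so little exploration is needed to pay for it.

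**Theorem 4.1 (Tiered MAB with Pooling).** On every admissible instance and for every $K$, Alg. 1 satisfies:

(i) $\mathrm{Regret}_K(M_w)\lesssim\Gamma_w\log(2AWK)$ for every source $w$.

(ii) $\mathrm{Regret}_K(M_{\rm Hi})\lesssim\Gamma\log(2AWK)$.

(iii) If the instance belongs to $\mathfrak M(d)$ for some $d<W$, then
$$\mathrm{Regret}_K(M_{\rm Hi})\lesssim\min\Big\{\Lambda\Gamma,\ \Lambda^3\,\frac{1+\rho A}\Delta\Big\}.$$

**Corollary 4.2 (Optimal Rate).** Fix $C$ at least the constant in Thm. 4.1(ii). There is $C'$, depending only on $C$, such that whenever $\rho A/\Delta\ge C'\Lambda^6(A+1/\Delta)$,
$$\frac{\rho A}{C'\Lambda^6\Delta}\ \le\ \inf_{C\text{-robust}}\ \sup_{\mathfrak M(d)}\ \sup_K\ \mathrm{Regret}_K(M_{\rm Hi})\ \le\ \frac{C'\Lambda^3\rho A}\Delta.$$

**Comparison with Non-Robust Transfer.** The term $\delta A/\Delta$ is not the cost of finding the best arm.

**Proposition 4.3.** Fix $K$, and suppose $\delta\le1/100$ and $W\ge100L_K$. Some algorithm has
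$$\mathrm{Regret}_K(M_{\rm Hi})\lesssim L_K^2\,\frac{\sqrt A+A/\sqrt W}\Delta$$
on all of $\mathfrak M(d)$.

For instance, take $W=A$ large, $d=\lfloor W/100\rfloor$, $\Delta=1/A$ and $K=A^3$. Regret $\tilde O(\sqrt A/\Delta)$ is then achievable on $\mathfrak M(d)$, whereas every robust algorithm pays $\tilde\Omega(A/\Delta)$ on the same class. The proofs for this section are in Appx. C.

## 5 Tiered RL: Pooling Fails at Horizon Two

Consider episodic MDPs with horizon $H=2$ and a fixed initial state. The learner runs one episode in each task per iteration, and regret is the expected total loss in value. Rewards are normalized to be deterministic in [1]. We allow Bernoulli rewards, so that a one-step MDP is a bandit.

Following [1], source $w$ is close at state $s$ if it has the same optimal action as the target there and
$$V_w^*(s)-V^*_{\rm Hi}(s)\le\frac\Delta{4(H+1)}=\frac\Delta{12}.$$
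Constant regret on the entire target is obtained in [1, Appx. F] when each state visited by its optimal policy has a close source whose optimal policy visits that state with probability at least $\lambda$. In our example, every source has this property at every reachable state, with $\lambda=1/2$.

**Theorem 5.1 (No Polynomial Gain in Tiered RL).** There is an absolute constant $c>0$ such that the following holds. Let $A$ be a power of two, and suppose $\min\{A,1/\Delta\}\ge\Lambda^4/c$. For every algorithm, robust or not, there are a target and $W$ sources with $H=2$ and $O(\Lambda^6)$ states such that:

- every task has a unique optimal action at every state, and all other gaps are at least $\Delta$;
- $V_w^*\ge V_{\rm Hi}^*$ at every state, for every $w$;
- at each state reachable in the target, every source is close, and its optimal policy visits that state with probability at least $1/2$;
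- $\mathrm{Regret}_K(M_{\rm Hi})\ge cA/(\Lambda^4\Delta)$ for all $K\ge A/\Delta^2$.

This holds even if all transition probabilities are known.

On these instances, UCB run on the target alone has regret $O(A\log K/\Delta)$. Thus, for $K$ and $W$ polynomial in $A/\Delta$, the sources improve the rate $A/\Delta$ by at most logarithmic factors. In a bandit, $A^2$ close sources would reduce it to $\tilde O(1/\Delta)$.

**Idea of the Construction.** Each bit of the optimal first action is stored in which of two groups of successor states has the larger average value. Each source draws the bandits at these states independently from the priors of Prop. 3.3. All sources encode the same action, but none reveals it until it has done nearly as much work as it would need alone. The proof is in Appx. D.

## 6 Conclusion and Future Work

For robust Tiered MAB, the best possible gain from pooling is the factor $\delta+1/\sqrt W$, up to logarithms. For Tiered RL, closeness along the target's trajectories does not guarantee any polynomial gain.

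We have not optimized the logarithms, and we do not determine the rate below $A+1/\Delta$. Alg. 1 needs a positive lower bound on the gaps, whereas [1] also permits the bound zero. Finally, our lower bounds use the fact that a close source may differ from the target on sub-optimal actions. Stronger notions of similarity may allow faster rates.

## A Proofs for the Indistinguishable Priors

Besides the Hoeffding and Chernoff bounds, the appendices use three standard facts [17]:

- Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- The divergence between the transcript laws of one algorithm in two environments is the sum of the per-arm divergences, weighted by the expected numbers of pulls in the first environment.
- $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, which is at most $6(p-p')^2$ for $p'\in[1/4,3/4]$.

**Lemma A.1 (Low-Degree Approximation).** Let $p,p'\in(0,1)$ and $D=\mathrm{kl}(p,p')$. Consider $b$ Bernoulli arms, of which a uniformly random set of $k$ have mean $p'$ and the rest have mean $p$. A randomized procedure makes at most $T$ adaptive pulls and outputs a bit $f$. Let $G(k)=\Pr(f=1)$, and let $u\ge\max\{2,8DT\}$. For every $n$, there is a polynomial $P$ of degree at most $n$ such that
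$$|G(k)-P(k)|\le e\,2^{-n}\qquad\text{for all integers }0\le k\le b/(2u).$$

*Proof.* Let $\mathbb E_0$ denote expectation when all means are $p$. Let $1+y_j$ be the likelihood ratio of $p'$ against $p$ for the rewards observed from arm $j$. At termination, write
$$\prod_{j=1}^b(1+zy_j)=\sum_{r=0}^ba_rz^r.$$
We bound this product on the complex circle $|z|=R$, where $R=1/u\le1/2$. For $y>-1$, put
$$h(y)=y-\log(1+y),\qquad\phi(y)=1+y\operatorname{Re}z+4Rh(y).$$
We claim that
$$\phi(y)\ge\max\{|1+zy|,\ 1/2\}.\tag{2}$$
The ratio $h(y)/y^2=\int_0^1\frac{t\,dt}{1+ty}$ is decreasing, and $h(y)/y$ is increasing for $y>0$. Hence $h(y)\ge y^2/8$ for $y\le4$, $h(y)\ge y/2$ for $y\ge4$, and $h(y)\ge y/4$ for $y\ge1$. Now:

- For $y\le4$, we have $|1+zy|\le1+y\operatorname{Re}z+R^2y^2/2\le\phi(y)$.
- For $y\ge4$, we have $|1+zy|\le1+y\operatorname{Re}z+2Ry\le\phi(y)$.
- We have $\phi(y)\ge1-R$ for $y\le1$, and $\phi(y)\ge1$ for $y\ge1$.

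This proves (2).

A pull of arm $j$ leaves the conditional mean of $y_j$ unchanged and increases that of $-\log(1+y_j)$ by $D$. The conditional mean of the new value of $\phi(y_j)$ is therefore
$$\phi(y_j)+4RD\le(1+8RD)\phi(y_j).$$
The other factors do not change, and initially all factors equal $1$. Thus
$$\mathbb E_0\Big|\prod_j(1+zy_j)\Big|\le\mathbb E_0\prod_j\phi(y_j)\le(1+8RD)^T\le e.$$
Cauchy's coefficient formula gives $\mathbb E_0|a_r|\le e\,u^r$.

If the set of raised arms is $S$, the likelihood ratio of the transcript is $\prod_{j\in S}(1+y_j)$. A fixed set of $r$ arms lies in $S$ with probability $(k)_r/(b)_r$, where $(\cdot)_r$ is the falling factorial. Therefore
$$G(k)=\sum_{r=0}^b\frac{(k)_r}{(b)_r}\,\mathbb E_0[fa_r].$$
The $r$-th term is a polynomial of degree at most $r$ in $k$. For the stated $k$, its absolute value is at most $e(uk/b)^r\le e\,2^{-r}$. Take $P$ to be the sum of the terms with $r\le n$. ∎

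**Lemma A.2.** For integers $n,t\ge1$, there is a signed measure $\sigma$ on $\{tj^2:0\le j\le n\}$ with total mass $0$ and total variation norm $\|\sigma\|\le7/t$, such that
$$P(0)=P(1)+\int P\,d\sigma$$
for every polynomial $P$ of degree at most $n$.

*Proof.* Lagrange interpolation gives $P(1)=\sum_{j=0}^n\lambda_jP(tj^2)$, with $\sum_j\lambda_j=1$. For $j\ge1$,
$$|\lambda_j|\le\frac1{tj^2}\prod_{\substack{1\le i\le n\\i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac1{tj^2}\cdot\frac{2(n!)^2}{(n-j)!(n+j)!}\le\frac2{tj^2}.$$
Write $\langle x\rangle$ for the point mass at $x$, and take $\sigma=\sum_{j\ge1}\lambda_j(\langle0\rangle-\langle tj^2\rangle)$. Its norm is at most $2\pi^2/(3t)\le7/t$. ∎

**Proof of Proposition 3.3.** Choose $n$ disjoint blocks of $b=\lfloor(A-1)/n\rfloor\ge A/(2n)$ arms, none containing arm $1$. A vector $\mathbf k=(k_1,\dots,k_n)$ specifies a random bandit as follows. Start from the base bandit and, independently for each $l$, raise a uniform set of $k_l$ arms in block $l$ to mean $1/2+lg$. If the last nonzero coordinate is $k_l=1$, this bandit has a unique optimal arm and has height $l$.

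*Construction.* Take $\sigma$ from Lem. A.2 with $t=\lceil7/\kappa\rceil\le8/\kappa$, so that $\|\sigma\|\le\kappa$. Put $u=\kappa A/(32n^3)\ge2$. Then
$$tn^2\le8n^2/\kappa\le b/(2u).\tag{3}$$
Define signed measures on vectors by
$$\nu_l=\sigma^{\otimes(l-1)}\otimes\langle1\rangle\otimes\langle0\rangle^{\otimes(n-l)},\qquad\nu=\sum_{l=1}^n\nu_l.$$
The measure $\nu_l$ is supported on vectors of height $l$, so these supports are disjoint. The measure $\nu_1$ is a point mass. For $l\ge2$, $\nu_l$ has total mass $0$, and its negative part has mass at most $\kappa^{l-1}/2$.

Write $\nu=\nu^+-\nu^-$ for the decomposition into positive and negative parts. Then $\eta=\|\nu^-\|\le\kappa$ and $\|\nu^+\|=1+\eta$. Let $\pi_0$ and $\pi_1$ be the distributions on bandits induced by
$$\frac{\langle\mathbf0\rangle+\nu^-}{1+\eta}\qquad\text{and}\qquad\frac{\nu^+}{1+\eta}.$$
The mean height under $\pi_0$ is at most $\frac12\sum_{l\ge2}l\kappa^{l-1}<1/4$. This proves (a).

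*Indistinguishability.* Fix a procedure with at most $T\le\kappa A/(10^4n^5g^2)$ pulls, and let $G(\mathbf k)$ be its probability of outputting $1$. Fix all coordinates except $k_l$. Arms outside block $l$ can be simulated by internal randomness. In block $l$,
$$D\le6(l+1)^2g^2\le24n^2g^2,$$
so $8DT\le u$. By (3), Lem. A.1 applies to all $k_l\le tn^2$.

Put $\xi_l=\sigma^{\otimes l}\otimes\langle0\rangle^{\otimes(n-l)}$. Then
$$\xi_{l-1}-\nu_l-\xi_l=\sigma^{\otimes(l-1)}\otimes(\langle0\rangle-\langle1\rangle-\sigma)\otimes\langle0\rangle^{\otimes(n-l)}.$$
The middle factor annihilates polynomials of degree at most $n$. The integral of $G$ against this measure is therefore at most $\kappa^{l-1}(2+\kappa)e\,2^{-n}$ in absolute value. Summing over $l$ and using $\|\xi_n\|\le\kappa^n$ gives
$$\Big|G(\mathbf0)-\int G\,d\nu\Big|\le\frac{(2+\kappa)e}{1-\kappa}\,2^{-n}+\kappa^n\le8\cdot2^{-n}.$$
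Dividing by $1+\eta$ proves (b). ∎

**Remark A.3 (Many Bandits).** Suppose an algorithm interacts with several independently drawn bandits and pulls each at most $T$ times, with $T$ as in (b). Switching $m$ of the priors between $\pi_0$ and $\pi_1$ changes the law of its transcript by at most $8m2^{-n}$ in total variation. To see this, switch one prior at a time and apply (b) to the procedure that simulates the algorithm and all other bandits.

## B Proofs for Lower Bounds in Tiered MAB

**Proof of Theorem 3.1.** Label the optimal arm of $M=M_{\rm Hi}$ as arm $1$, and write $\Delta_i=\Delta_{\rm Hi}(i)$. Set
$$n=\lceil\log_2(64W)\rceil\lesssim\Lambda,\qquad\kappa=\delta/8,\qquad g=\Delta,\qquad T=\Big\lfloor\frac{\kappa A}{10^4n^5\Delta^2}\Big\rfloor.$$
Since $\Gamma\ge2A$, condition (1) implies both $\Delta\le c/\Lambda^6$ and $\delta A\ge\Lambda^6/c$. For small enough $c$, Prop. 3.3 applies, and (1) gives
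$$T\Delta\ge48C\Lambda(\Gamma+1/\Delta).\tag{4}$$
Also $T\le A/\Delta^2$, so $\log(2AWT/\Delta)\le3\Lambda$.

Write $\Pr_{M,\pi}$ for the law with target $M$ and sources drawn independently from $\pi$. Let $N_i$ be the number of target pulls of arm $i$ in the first $T$ iterations. Fix $i\ne1$.

*Step 1: Robustness forces discovery.* Obtain $M^{(i)}$ from $M$ by raising arm $i$ to $1/2+\Delta$. With any sources in the support of $\pi_1$, this target gives an admissible instance. Its sum of inverse gaps is at most $\Gamma+1/\Delta$. By robustness and (4), its regret at time $T$ is at most $T\Delta/16$. Markov's inequality gives
$$\Pr\nolimits_{M^{(i)},\pi_1}(N_i>T/2)\ge7/8.$$

*Step 2: Change the target.* Let $m_i=\lfloor1/(200\Delta_i^2)\rfloor$. By (4), $m_i\le\Gamma/\Delta\le T/2$. Draw all rewards in advance. The event $\{N_i>m_i\}$ depends on the rewards of target arm $i$ only through the first $m_i$ of them. The divergence between their laws under $M$ and $M^{(i)}$ is at most $6m_i(\Delta_i+\Delta)^2\le1/8$. All other randomness has the same law. By Pinsker's inequality,
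$$\Pr\nolimits_{M,\pi_1}(N_i>m_i)\ge5/8.$$

*Step 3: Change the sources.* Since $8W2^{-n}\le1/8$, Remark A.3 gives
$$\Pr\nolimits_{M,\pi_0}(N_i>m_i)\ge1/2.$$

Under $\pi_0$, every instance with target $M$ is admissible, and the base bandit is close. The expected number of dissimilar sources is at most $d/8$. Hence the event $\mathcal E$ that the instance lies in $\mathfrak M(d)$ has probability at least $7/8$. It follows that
$$\mathbb E_{M,\pi_0}\Big[\mathbb 1_{\mathcal E}\sum_{i\ne1}\Delta_iN_i\Big]\ge\frac38\sum_{i\ne1}\Delta_i(m_i+1)\ge\frac{3\Gamma}{1600}.$$
Some instance in $\mathfrak M(d)$ therefore has regret at least $\Gamma/600$ at time $T$, and at every later time. ∎

**Proof of Proposition 3.2.** Put $g=\Delta\sqrt W$ and $T=\lfloor A/(64g^2)\rfloor\ge A/(128g^2)$. In a reference environment $P_0$, all target arms have mean $1/2-g$ and all source arms have mean $1/2-\Delta$. Obtain $P_i$ by raising arm $i$ to $1/2$ in every task. Each $P_i$ lies in $\mathfrak M(0)$. Over $T$ iterations,
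$$\frac1A\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{4T(g^2+W\Delta^2)}A\le\frac18.$$
By Pinsker's and Jensen's inequalities, the average of $\mathbb E_i[N_i/T]$ is at most $1/A+1/4\le3/4$. Some $P_i$ therefore has regret at least $gT/4\ge A/(512g)$ at time $T\le A/\Delta^2$. ∎

## C Proofs for Tiered MAB with Pooled Source Tasks

In Appx. C.1 and in the proof of Thm. 4.1, $d$ is the actual number of dissimilar sources. This suffices because the bounds increase with $d$. Put $B=1+\rho A$.

### C.1 Some Basic Lemmas

**Good Events.** Draw the reward of every scheduled probe in advance, independently of the other reward streams. Let $\tilde Y_{w,s}(i)$ be the average that would result if no scheduled pull were skipped. Then $Y\le\tilde Y$, with equality when nothing is skipped.

Let $E_k$ be the event that $|\hat\mu(i)-\mu(i)|\le r(i)$ at iteration $k$, for all arms and tasks. A union bound over the possible counts gives
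$$\Pr(E_k^c)\le2(W+1)Ak\,e^{-2L_k}\lesssim k^{-5}.$$
Let $F_T$ be the event that the following hold in epoch $T$.

- Every error $\tilde Y_{w,s}(i)-\mu_w(i)$ has absolute value at most $\gamma_s$.
- At each used scale with $q_s\ge8L$, at least $q_s/2$ sources probe their own optimal arm.
- If the recommendation scale $s$ exists and is used, each arm is probed at that scale by some number $m\ge q_s/2$ of sources. At most $2\delta q_s+3L$ of them are dissimilar, and the errors of the close ones sum to at most $\gamma_s\sqrt m$ in absolute value.

The Hoeffding and Chernoff bounds give $\Pr(F_T^c)\lesssim AWLe^{-L}\lesssim T^{-5}$.

Let $\tau$ be the largest index of a failed event $E_k$ or $F_T$, or $1$ if none fails. Then $\mathbb E\tau\lesssim1$. Call iteration $k$ *clean* if $k>8\tau$. A clean iteration uses the output of an epoch $T>k/4$ for which $F_T$ holds, as do all $E_j$ with $j\ge T-1$.

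**Lemma C.1 (Widths).** On $E_k$, the optimal arm of each task is active, and the width of an elimination step bounds the gap of every active arm. The total width of any $t$ such steps in the target, up to iteration $K$, is
$$\lesssim\min\{L_K\Gamma,\sqrt{L_KAt}\}.$$
The same holds in source $w$ with $\Gamma_w$.

*Proof.* Valid confidence intervals keep the optimal arm active. If it is the only active arm, the gap claim is immediate. Otherwise, an active arm has gap at most twice its own radius plus twice that of the optimal arm. This is at most $4r(a)$, where $a$ is the pulled arm.

Let $\Delta'(a)$ be the gap of $a$, or the smallest positive gap of the task if $a$ is optimal. A positive width at count $N$ lies between $\Delta'(a)$ and $\min\{1,4\sqrt{L_K/N}\}$. Hence $N\le16L_K/\Delta'(a)^2$. Each pair $(a,N)$ occurs at most once, so arm $a$ contributes $O(L_K/\Delta'(a))$. If it accounts for $t_a$ steps, it also contributes $O(\sqrt{L_Kt_a})$. Sum over $a$, using Cauchy–Schwarz for the second bound. ∎

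**Lemma C.2 (Pooled Estimates).** Let $(U,\hat\imath)$ be the output of an epoch $T$ used at a clean iteration, and put $L=L_T$.

(a) $U\ge\min_wv_w$.

(b) If $d<W$, then $U-v-\Delta/4\lesssim\sqrt{L^3B/T}$.

(c) There is an absolute constant $c_0$ such that $\hat\imath=i^*$ whenever $\delta\le1/100$, $W\ge100L$, and
$$T\ge c_0\Big(L+\frac{L^3(\delta^2+A/W)}{\Delta^2}\Big).$$

*Proof.* By Lem. C.1, no scheduled pull of a source's optimal arm is skipped. At any used scale, $\gamma_s\le2L\sqrt{s/T}$.

(a) A source that probes its optimal arm has $Z_{w,s}\ge v_w$. At least $\lceil q_s/2\rceil$ sources do so when $q_s\ge8L$, and all do so when $s=A$.

(b) Take the smallest scale with $q_s\ge8L+2d$, or $s=A$ if there is none. Then
$$s\le1+2A(8L+2d)/W\lesssim LB.$$
If this scale is unused, then $T<2Ls$, and the claim follows from $U\le1$. Otherwise, every close source has $Z_{w,s}\le v+\Delta/4+2\gamma_s$. For $s<A$, the $\lceil q_s/2\rceil>d$ largest values include that of a close source. For $s=A$, the minimum is at most the value of a close source. In both cases $U\le v+\Delta/4+2\gamma_s$, which gives the claim.

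(c) The recommendation scale exists and satisfies $s\le1+200LA/W$. It is used if $c_0$ is large enough. Put
$$\theta_0=v-\Delta_{\min}/2-\Delta/8,\qquad\beta=\min\{\Delta/8,\gamma_s\}.$$
A close source has $\mu_w(i^*)\ge\theta_0+\Delta/8$. For $i\ne i^*$, it has
$$\mu_w(i)\le v+\Delta/4-\Delta_{\min}\le\theta_0-\Delta/8.$$

Suppose an arm is probed by $m$ sources, of which $m'$ are dissimilar. For $i^*$, a close source with error $\zeta$ contributes
$$\psi(Y-\theta_0)\ge\psi(\beta+\zeta)=\beta+\zeta.$$
The sum defining $\theta_{i^*}$, evaluated at $\theta_0$, is therefore at least
$$(m-m')\beta-\gamma_s(\sqrt m+2m').\tag{5}$$
For any other arm, $Y\le\tilde Y$ shows in the same way that the sum is at most the negative of (5), with that arm's $m$ and $m'$. The sums are nonincreasing in $\theta$. If (5) is positive for every arm, then $\theta_{i^*}>\theta_0>\theta_i$ for all $i\ne i^*$.

Put $\eta=(\sqrt m+2m')/(m-m')$. On $F_T$ we have $m\ge50$ and
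$$m'/m\le4\delta+6L/q_s\le1/10.$$
Thus $\eta<1$ and $\eta\lesssim\delta+\sqrt{L/q_s}$. Using the bounds on $s$ and $\gamma_s$,
$$\eta\gamma_s\lesssim\frac{L^{3/2}(\delta+\sqrt{A/W})}{\sqrt T}.$$
For large $c_0$, this gives $\eta\gamma_s<\Delta/8$. Hence $\eta\gamma_s<\beta$, and (5) is positive. ∎

### C.2 Analysis of Regret

**Proof of Theorem 4.1.**

*Part (i).* A source's pulls at an odd iteration and at the following even iteration both belong to the same active set. By Lem. C.1, its sum of gaps is $O(\tau+L_K\Gamma_w)$. Take expectations and use $\Gamma_w\ge1$.

*Part (ii).* At a clean iteration, Lem. C.2(a) and dominance give, for every $i\ne i^*$,
$$x_k(i)\ge2\big(v-\Delta_{\min}/2-\mu_{\rm Hi}(i)\big)\ge\Delta_{\rm Hi}(i).$$
Thus a Certified pull has no regret, a Follow pull has regret at most its charge, and an Explore pull has regret at most its width.

Let $R_K$, $X_K$ and $\Omega_K$ be the target's sums of gaps, charges and widths through iteration $K$. The balance increases only when it is below $1$, so it stays in $[0,2]$. Therefore
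$$X_K\le\Omega_K\le X_K+2,\qquad R_K\le8\tau+2\Omega_K.\tag{6}$$
By Lem. C.1,
$$R_K\lesssim\tau+L_K\Gamma.\tag{7}$$
Taking expectations proves (ii).

*Part (iii), first bound.* Let $N_k\le k$ be the number of target pulls of $i^*$ before iteration $k$. By Lem. C.2(b), there is an absolute $c_1$ such that, at clean iterations,
$$x_k(i^*)\le2\big(U-v+2r(i^*)\big)\le\frac\Delta2+c_1\sqrt{\frac{L_k^3B}{N_k}}.\tag{8}$$
We also have $N_k\ge k-1-R_k/\Delta$, $\Gamma\le A/\Delta$, and $B\le3A$. By (7) and (8), $x_k(i^*)<\Delta$ whenever $k$ exceeds a sufficiently large multiple of $\tau/\Delta+L_k^3A/\Delta^2$. This holds for all
$$k\ge K_1:=\lceil c_2\tau(2AW/\Delta)^3\rceil,$$
where $c_2$ is an absolute constant. No regret is incurred after $K_1$.

Put $\bar L=L_{K_1}\lesssim\Lambda+\log\tau$. By (7), $R_\infty\lesssim\tau+\bar L\Gamma$, whose expectation is $O(\Lambda\Gamma)$.

*Part (iii), second bound.* We show that
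$$R_\infty\lesssim\tau+\bar L^3B/\Delta.\tag{9}$$
If $\delta>1/100$ or $W<100\bar L$, then $\rho\gtrsim\bar L^{-1/2}$, and (9) follows from $R_\infty\lesssim\tau+\bar LA/\Delta$.

Otherwise, since $\delta^2+A/W\le\rho^2A$, Lem. C.2(c) gives $\hat\imath=i^*$ at all iterations in $(K_2,K_1]$, where
$$K_2=8\tau+4c_0\bar L+4c_0\bar L^3\rho^2A/\Delta^2.$$
The charges through $\min\{K_1,K_2\}$ are at most the widths through that time. Bound each of the first $8\tau+4c_0\bar L$ widths by $1$, and apply Lem. C.1 to the rest. These charges total
$$O(\tau+\bar L+\bar L^2\rho A/\Delta).$$

Every later charge accompanies a pull of $i^*$ with $x_k(i^*)\ge\Delta$. By (8), such a pull satisfies
$$x_k(i^*)\le2c_1\sqrt{\bar L^3B/N_k},\qquad N_k\le4c_1^2\bar L^3B/\Delta^2.$$
Each value of $N_k$ occurs at most once among these pulls, and the charge at $N_k=0$ is at most $1$. These charges therefore sum to $O(\bar L^3B/\Delta)$. Now (6) gives (9). Finally, $\mathbb E\bar L^3\lesssim\Lambda^3$ because $\mathbb E\tau\lesssim1$. ∎

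**Proof of Corollary 4.2.** The hypothesis is $\rho\ge C'\Lambda^6(\Delta+1/A)$. In particular $\rho A\ge1$, so Thm. 4.1 gives the upper bound.

If $1/\sqrt W\ge\rho/2$, then $\Delta\sqrt W\le1/8$ for large $C'$, and Prop. 3.2 gives the lower bound. Otherwise $\delta\ge\rho/2$. Take a target with optimal mean $1/2$ and all other gaps equal to
$$g=\frac{2C\Lambda^6\Delta}{c\,\delta},$$
where $c\le1$ is the constant of Thm. 3.1. For large $C'$, we have $\Delta\le g\le1/4$, and both $\Gamma\le A/g$ and $1/\Delta$ are at most half the right side of (1). Thm. 3.1 gives regret at least $(A-1)/(600g)$, as required. ∎

**Proof of Proposition 4.3.** Run the sources as in Alg. 1. In the target, take elimination steps for the first $\lceil8c_0L_K^3(1+A/W)/\Delta^2\rceil$ iterations, and pull $\hat\imath$ afterwards. By Lem. C.2(c), all later clean iterations up to $K$ have no regret. Lem. C.1 bounds the regret of the clean elimination steps by $O(L_K^2\sqrt{A(1+A/W)}/\Delta)$. The remaining iterations contribute at most $8\,\mathbb E\tau\lesssim1$. ∎

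## D Proof for Tiered RL

**Proof of Theorem 5.1.** Identify the actions with $\{0,1\}^p$, where $p=\log_2A\lesssim\Lambda$. Take $n=\lceil c_3\Lambda\rceil$ and $N=(48pn)^2n$. For a large enough absolute constant $c_3$,
$$4pWe^{-2n}\le\frac1{16},\qquad16pNW\,2^{-n}\le\frac1{16}.\tag{10}$$
Put
$$\kappa=\frac18,\qquad g=4p\Delta,\qquad g'=10n^{5/2}g,\qquad T=\Big\lfloor\frac A{800g'^2}\Big\rfloor=\Big\lfloor\frac{\kappa A}{10^4n^5g^2}\Big\rfloor.$$
For small enough $c$, the hypotheses imply $A\ge512n^3$ and $ng\le g'\le1/4$. Hence Prop. 3.3 applies and $T\ge1$. Let $m_0\le1/4$ and $m_1\in[1,n]$ be the mean heights under $\pi_0$ and $\pi_1$.

*States.* The initial state is $s_1$. At step two there is a common state $s^\circ$, together with the hidden states
$$(j,b,u)\in[p]\times\{0,1\}\times[N].$$
The number of states is $O(pN)=O(\Lambda^6)$. In every task, one fixed action at $s^\circ$ has mean reward $1/2$, and the others have mean $1/4$. Draw $a^*$ uniformly from $\{0,1\}^p$.

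*Sources.* Every action at $s_1$ has mean reward $1/2$. Action $a$ leads to $s^\circ$ with probability $1/2$. Otherwise it leads to $(j,a_j,u)$, with $(j,u)$ uniform. Given $a^*$, the reward bandits at the hidden states are drawn independently across states and sources. The prior at $(j,b,u)$ is $\pi_1$ if $b=a_j^*$, and $\pi_0$ otherwise.

*Target.* Every action at $s_1$ leads to $s^\circ$. Action $a^*$ has mean reward
$$r=\frac12+2p\Delta m_1-\frac\Delta{24}\in\Big[\frac12,\frac58\Big],$$
and every other action has mean $r-g'$. The hidden states, which are unreachable, carry the same rewards as $s^\circ$.

*The instance has the required properties.* Let $\bar l_w(j,b)$ be the average height of the bandits at the states $(j,b,\cdot)$ in source $w$. Then
$$Q_w^*(s_1,a)=1+2\Delta\sum_{j=1}^p\bar l_w(j,a_j).$$
Let $\mathcal E$ be the event that all $2pW$ averages are within $1/(48p)$ of their means given $a^*$. By Hoeffding's inequality and (10), $\Pr(\mathcal E)\ge15/16$.

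On $\mathcal E$, each bit in which $a$ differs from $a^*$ lowers $Q_w^*(s_1,a)$ by at least
$$2\Delta(m_1-m_0-1/24)\ge\Delta.$$
Thus $a^*$ is uniquely optimal in every source. Also $V_w^*(s_1)$ is within $\Delta/24$ of $1+2p\Delta m_1$, while $V_{\rm Hi}^*(s_1)=r+1/2$. Hence
$$0\le V_w^*(s_1)-V_{\rm Hi}^*(s_1)\le\Delta/12.$$
All tasks agree at $s^\circ$, which each source reaches with probability $1/2$. At a hidden state, each source has value at least $1/2$ and gaps at least $g\ge\Delta$. The target's gaps are $g'$ and $1/4$. This proves the first three assertions on $\mathcal E$.

*Regret.* Let $f$ be the fraction of the first $T$ target episodes that begin with $a^*$. Consider a reference experiment in which all hidden source bandits are drawn from $\pi_1$, and all target actions at $s_1$ have mean $r-g'$. Its transcript is independent of $a^*$, so in this experiment $\mathbb Ef=1/A\le1/2$.

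First raise the target reward of $a^*$ to $r$. Averaged over $a^*$, the divergence from the reference experiment is at most $6g'^2T/A\le6/800$. By Pinsker's and Jensen's inequalities, $\mathbb Ef$ increases by at most $1/16$.

Next restore the priors of the hidden bandits. There are $2pNW$ of them, and each is pulled at most $T$ times. By Remark A.3 and (10), $\mathbb Ef$ increases by at most another $1/16$. In the actual experiment, therefore,
$$\mathbb E[(1-f)\mathbb 1_{\mathcal E}]\ge1-\frac12-\frac3{16}>\frac14.$$
Some instance in $\mathcal E$ thus has
$$\mathrm{Regret}_T(M_{\rm Hi})\ge\frac{g'T}4\gtrsim\frac A{g'}\gtrsim\frac A{\Lambda^4\Delta}.$$
Since $T\le A/\Delta^2$, the same bound holds for every $K\ge A/\Delta^2$. ∎
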